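# Size of Complements of Constrained Patterns in Logically Constrained Term Rewrite Systems: An Interpolation Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complement of a set of constrained patterns is a finite set of constrained patterns that matches exactly the ground patterns missed by the given set. Nishida, Kojima, and Nakamura compute complements for logically constrained term rewrite systems and ask for the cost of doing so apart from SMT solving. In this paper, we determine the worst-case size of a smallest complement up to a constant factor in the exponent. Inputs are linear value-free patterns with $N$ function symbols in total, whose guards use only variables of the patterns. The user-defined constructors form a fixed finite set, and none has a built-in result sort. For pairwise non-overlapping inputs, we prove a dichotomy over all built-in theories with finitely many sorts. The size is $2^{\Theta(\sqrt N)}$ if the theory has a weak form of Craig interpolation. Otherwise it is $2^{\Theta(N\log\log N/\log N)}$, as for overlapping inputs. The upper bounds hold for all such constructor sets, and the lower bounds hold for binary trees. Linear arithmetic falls in the first case, while non-linear integer arithmetic and strings with concatenation fall in the second. In every theory, an algorithm that only forms Boolean combinations of the given guards, as the existing one does, is subject to the larger lower bound.

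**Keywords:** Logically constrained rewriting · Complement · Interpolation · Lower bound

## 1 Introduction

*Complements* of patterns describe the cases that a function definition leaves undefined [10,11]. The size of a smallest complement is the number of rules that must be added to cover these cases without overlapping the existing rules. It also bounds from below the running time of every complement algorithm.

In a *logically constrained term rewrite system* (LCTRS, for short) [8], patterns carry guards from a built-in theory. Nishida, Kojima, and Nakamura [14] extended the difference operator $\ominus$ and the classical complement algorithm to such patterns, and used them to decide quasi-reducibility. They state the correctness of complementation for *pairwise non-overlapping* sets of constrained linear patterns [14, Section 5.2]. They leave open the complexity of the algorithm when SMT solving is not counted.

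Subtracting patterns one at a time multiplies the number of cases at each step. For non-overlapping patterns one may hope to do better, since evidence for one pattern is evidence against the others. With guards, however, the reason why two patterns are disjoint may be spread over distant parts of a term.

*Example 1.1.* Let $\mathsf f$ take an integer and two lists of integers, and consider the following left-hand sides:

$$
\begin{array}{lll}
(1)&\mathsf f(y,\ \mathsf{cons}(z_1,\dots\mathsf{cons}(z_n,zs)\dots),\ ws)&[\,0\le z_n\wedge z_n<y\,]\\
(2)&\mathsf f(y,\ zs,\ \mathsf{cons}(w_1,\dots\mathsf{cons}(w_n,ws)\dots))&[\,y\le w_n\wedge w_n\le 0\,]
\end{array}
$$

They do not overlap, but neither guard can be evaluated before the $n$-th element of a list is reached. Successive subtraction therefore enumerates all $n^2$ ways in which both lists are too short. On the other hand, $y>0$ excludes (2), and $y\le0$ excludes (1). Splitting on this constraint first gives a complement with $2(n+1)$ patterns. The constraint $y>0$ occurs in neither guard. It is a Craig interpolant of the two.

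In this paper, we show that interpolation is exactly what decides whether non-overlappingness helps in the worst case. We consider linear value-free patterns with $N$ function symbols in total, whose guards mention only variables of their patterns. As in [14], there are finitely many user-defined constructors, and none has a theory sort as its result sort. The theory has finitely many sorts and is otherwise arbitrary. The worst-case size of a smallest complement is as follows (Theorem 5.9).

| Input | Theory with weak interpolation | Any other theory |
|---|---|---|
| arbitrary | $2^{\Theta(N\log\log N/\log N)}$ | $2^{\Theta(N\log\log N/\log N)}$ |
| pairwise non-overlapping | $2^{\Theta(\sqrt N)}$ | $2^{\Theta(N\log\log N/\log N)}$ |

The upper bounds hold for every signature of the above kind. The lower bounds hold for one signature of binary trees with values at the nodes. They apply even if the complement may use non-linear patterns, extra variables, and constraints of any length.

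*Example 1.2 (the two cases).* For guards in linear integer arithmetic, our algorithm turns any non-overlapping input into a non-overlapping complement with $2^{O(\sqrt N)}$ patterns. Now replace the integers in Example 1.1 by strings, and the guards by $y=z_n\cdot\mathtt 0\cdot z_n$ and $y=w_n\cdot\mathtt 1\cdot w_n$. The patterns are still disjoint, and satisfiability is still decidable. However, no finite case split on $y$ by word equations excludes one of the guards in every case. From this one pair of guards, we build non-overlapping tree patterns all of whose complements have $2^{\Omega(N\log\log N/\log N)}$ members.

For the inputs described above, our contributions are (i) a complement algorithm for non-overlapping patterns that uses one weak interpolant per pair of guards and outputs $2^{O(\sqrt N)}$ patterns, (ii) lower bounds that complete the dichotomy, and (iii) a proof that, in every theory, the algorithm of [14] returns $2^{\Omega(N\log\log N/\log N)}$ patterns on some non-overlapping inputs that have complements of size $O(N)$, however its choices are resolved. Proofs marked as sketches are given in full in the appendix.

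## 2 Preliminaries

In this section, we fix the notation for constrained patterns, following [8,14].

A *theory* consists of finitely many *theory sorts*, including $\mathit{bool}$, a non-empty universe for each of them, and interpreted function symbols, including equality and the Boolean connectives. Every element of a universe is named by a constant, called a *value*. A *constraint* is a term of sort $\mathit{bool}$ built from these symbols and variables. An *existential constraint* has the form $\exists\vec z.\,\phi$ for a constraint $\phi$. Up to equivalence, existential constraints are closed under $\wedge$, $\vee$, $\exists$, and substitution of values. The sets they define are called *$\exists$-definable*.

A *term signature* adds finitely many *term sorts*, finitely many constructors whose result sorts are term sorts, and a defined symbol $\mathsf f$. Several defined symbols can be treated separately. Values also count as constructors, and we assume that every sort has a ground constructor term. Throughout, $k\ge2$ bounds the number of constructors of any one term sort. Constants in asymptotic bounds may depend on the theory and the term signature.

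A *pattern* is a term $\mathsf f(u_1,\dots,u_n)$ whose arguments are constructor terms. A *constrained pattern* $t\,[\phi]$ pairs a pattern with a constraint, its *guard*. We write $\mathcal G(t\,[\phi])$ for the set of terms $t\sigma$ such that $\sigma$ maps the variables of $t$ and $\phi$ to ground constructor terms and makes $\phi$ true. Variables that occur only in $\phi$ are thus existentially quantified, so we also write existential constraints as guards. For a set $P$, $\mathcal G(P)$ is the union over its members. The set is *pairwise non-overlapping* if different members have disjoint sets of instances. A pattern is *linear* if no variable is repeated, and *value-free* if it contains no value.

**Definition 2.1 (input set, complement).** An *input set* is a finite set $Q$ of constrained patterns $t\,[\phi]$ such that $t$ is linear and value-free and $\mathcal Var(\phi)\subseteq\mathcal Var(t)$. Its *size* is $\|Q\|=\sum_{t[\phi]\in Q}|t|$, where $|t|$ counts the occurrences of function symbols in $t$. A *complement* of $Q$ is a finite set $P$ of arbitrary constrained patterns with
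$$\mathcal G(P)=\mathcal G(\mathsf f(x_1,\dots,x_n)\,[\mathsf{true}])\setminus\mathcal G(Q).$$
We denote the least cardinality of a complement by $\mathrm{co}(Q)$.

Some restriction on $\mathcal Var(\phi)$ is needed for complements to exist. Over the integers with multiplication, a guard with extra variables can define a set whose complement is not recursively enumerable [13].

*Convention (names of variables).* In a linear value-free pattern, the variable of sort $\iota$ at position $p$ is named $x_{p,\iota}$. A ground pattern $u$ then belongs to $\mathcal G(t\,[\phi])$ if and only if it agrees with $t$ at all non-variable positions of $t$, and $\phi$ holds when each $x_{p,\iota}$ is read as $u|_p$.

Two linear value-free patterns *clash* if they have different function symbols at some position. Otherwise they are *compatible*. Superposing compatible patterns gives a common linear instance in which all their variables of theory sorts are still variables. Hence, if $s\,[\phi]$ and $t\,[\psi]$ do not overlap and $s,t$ are compatible, then $\phi\wedge\psi$ is unsatisfiable.

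We need only the following facts about the algorithm of [14], stated under our convention. If $s\,[\phi]$ and $t\,[\psi]$ are linear, value-free, and overlapping, then $s\,[\phi]\ominus t\,[\psi]$ consists of linear value-free instances of $s$ with guard $\phi$, and possibly the superposition of $s$ and $t$ with guard $\phi\wedge\neg\psi$. The algorithm starts from the two sets $\{\mathsf f(x_1,\dots,x_n)\,[\mathsf{true}]\}$ and $Q$. While a member of the first overlaps a member of the second, it replaces each of the two by its difference with the other. It then returns the first set.

## 3 Complements of Arbitrary Input Sets

In this section, we bound the result of subtracting patterns one at a time. The construction is the classical one [10,11], with guards handled as in [14].

**Lemma 3.1.** *Let $s$ be a linear value-free pattern, $\chi$ an existential constraint over its variables, and $t\,[\phi]$ a member of an input set. Then $\mathcal G(s\,[\chi])\setminus\mathcal G(t\,[\phi])$ is represented by at most $k|t|$ pairwise non-overlapping linear value-free constrained patterns.*

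*Proof.* If $s$ and $t$ clash, take $s\,[\chi]$. Otherwise, visit the non-variable positions of $t$, parents first. Whenever the current pattern has a variable there, output its at most $k-1$ instances with another constructor at that position, with guard $\chi$, and continue with the constructor of $t$. Output the final pattern with guard $\chi\wedge\neg\phi$. This gives at most $(k-1)(|t|-1)+1$ patterns. ∎

**Proposition 3.2.** *Every input set of size at most $N$ has a pairwise non-overlapping complement with $2^{O(N\log\log N/\log N)}$ members.*

*Proof.* Merge members with the same term by taking the disjunction of their guards, and let $t_1,\dots,t_m$ be the remaining terms. For some constant $D\ge2$, there are at most $D^n$ linear value-free patterns with at most $n$ function symbols. Thus, at most $\sqrt N$ of the terms satisfy $|t_i|\le\frac12\log_DN$, and at most $2N/\log_DN$ do not. Hence $m=O(N/\log N)$.

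Repeated use of Lemma 3.1 gives at most $\prod_i k|t_i|\le(kN/m)^m$ patterns. The function $x\mapsto(kN/x)^x$ increases for $x\le kN/e$, so the bound follows. ∎

## 4 Complements of Non-overlapping Input Sets

In this section, we first define the property of theories on which the dichotomy depends. We then use it to improve Proposition 3.2 for non-overlapping inputs.

### 4.1 Weak Interpolants

**Definition 4.1 (weak interpolant).** Let $\phi_0,\phi_1$ be constraints whose conjunction is unsatisfiable. A *weak interpolant* for them is a pair $(\eta_0,\eta_1)$ of existential constraints, with free variables in $\mathcal Var(\phi_0)\cap\mathcal Var(\phi_1)$, such that

1. $\eta_0\vee\eta_1$ is valid, and
2. $\eta_0\wedge\phi_1$ and $\eta_1\wedge\phi_0$ are unsatisfiable.

It is *exact* if $\eta_0\wedge\eta_1$ is also unsatisfiable. A theory *has weak interpolation* if every such pair $\phi_0,\phi_1$ has a weak interpolant.

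In other words, a weak interpolant is a case split on the shared variables in which each case excludes one of the two constraints.

*Example 4.2.* A quantifier-free Craig interpolant $\eta$ gives the exact weak interpolant $(\eta,\neg\eta)$. Exact weak interpolants also exist whenever $\exists$-definable sets are closed under complement: take the projection of $\phi_0$ to the shared variables, and its negation. This covers theories with quantifier elimination, such as linear rational arithmetic and fixed-width bit vectors. It also covers linear integer arithmetic, because Presburger's quantifier elimination adds only divisibility and non-divisibility by constants, and both are $\exists$-definable.

**Proposition 4.3.** *Neither of the following theories has weak interpolation:*

1. *the integers with $+$, $\times$, $\ge$, and any further computable operations, in particular the integer theory of [14];*
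2. *strings over a finite alphabet with at least two letters, with concatenation as the only string operation.*

*Proof (Sketch).* In the first theory, a weak interpolant would separate two recursively inseparable sets. In the second, take the guards of Example 1.2. Any system of word equations that accepts a suitable long word also accepts it after one factor is replaced arbitrarily, and the replacement can be chosen to satisfy either guard. Appendix A gives the details. ∎

Note that satisfiability in the second theory is decidable [12].

### 4.2 Complement Algorithm Using Weak Interpolants

Let $Q=\{t_1\,[\phi_1],\dots,t_M\,[\phi_M]\}$ be a pairwise non-overlapping input set with $\|Q\|\le N$, over a theory with weak interpolation. Let $F_i$ be the set of non-variable positions of $t_i$. For each compatible pair $t_i,t_j$ with $i\ne j$, fix a weak interpolant $(\eta_{ij},\eta_{ji})$ for $\phi_i,\phi_j$. Thus, $\eta_{ij}$ excludes $\phi_j$.

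**Definition 4.4 (state).** A *state* is a triple $(s,\chi,L)$ of a linear value-free pattern $s$, an existential constraint $\chi$ over its variables, and a set $L\subseteq\{1,\dots,M\}$, such that $s$ is compatible with $t_i$ for all $i\in L$, and $s\,[\chi]$ does not overlap $t_i\,[\phi_i]$ for any $i\notin L$.

The aim is to shrink $L$ with little branching. An interpolant can be used only after $s$ has been expanded far enough to contain its variables. Expanding a position creates new cases, but if many patterns inspect that position, then all cases except one lose many indices. We therefore select a group of patterns that share few rarely inspected positions, expand the frequently inspected positions that they share, and then apply many interpolants at once.

**Definition 4.5 (round).** Let $(s,\chi,L)$ be a state with $m=|L|\ge2$. Put
$$\tau=\frac{m^2}{N},\qquad g=\max\{2,\lceil\tau\rceil\},\qquad r_p=|\{i\in L\mid p\in F_i\}|,\qquad w(i,j)=\sum_{p\in F_i\cap F_j}\frac1{r_p}.$$
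A position $p$ is *heavy* if $r_p\ge\tau/8$. A *round* produces the *successors* of the state in three steps.

1. **Selection.** Start with $K=L$. Until $|K|=g$, delete from $K$ an index $i$ that maximizes $\sum_{j\in K\setminus\{i\}}w(i,j)$. Let $X$ be the set of heavy positions that lie in $F_i\cap F_j$ for some distinct $i,j\in K$.

2. **Expansion.** While $X$ contains a position at which $s$ has no function symbol, take a shortest such position $p$. For each constructor $c$ of the sort of $s|_p$, form a state by putting $c$, applied to variables, at $p$, and removing from $L$ each $i$ such that $t_i$ has a function symbol other than $c$ at $p$. Let $c^*$ be a constructor that occurs most often at $p$ among the $t_i$ with $i\in L$. The states for $c\ne c^*$ are successors. If the state for $c^*$ has lost an index, then it is the last successor and the round ends. Otherwise, continue with that state.

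3. **Splitting.** For $i\in K$, let $R_i=\{j\in K\setminus\{i\}\mid F_i\cap F_j\subseteq X\}$. Let $I=\{i\in K\mid |R_i|\ge(g-1)/2\}$, and put
$$\theta_i=\bigwedge_{j\in R_i}\eta_{ij}\quad(i\in I),\qquad\theta_0=\bigwedge_{i\in I}\ \bigvee_{j\in R_i}\eta_{ji}.$$
The remaining successors are $(s,\chi\wedge\theta_i,L\setminus R_i)$ for $i\in I$, and $(s,\chi\wedge\theta_0,L\setminus I)$.

The last step adapts a step of Yannakakis's protocol for the clique versus independent set problem [18]: either one index excludes many others, or every index that could do so is itself excluded.

**Lemma 4.6 (correctness of a round).** *A round is well defined, and all of the following hold.*

1. *The successors are states, and the union of their instance sets is $\mathcal G(s\,[\chi])$.*
2. *For each $p\in X$, there are at most $k-1$ successors for constructors $c\neq c^*$, and each loses at least $r_p/2$ indices. Besides these, there is either one successor that loses at least one index, or at most $g+1$ successors that each lose at least $g/4$ indices.*
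3. *$\sum_{p\in X}1/r_p\le g^2/(2\tau)$.*

*Proof (Sketch).* The average of $w$ over pairs in $L$ is at most $1/\tau$, and selection does not increase it. This gives the third claim. It also shows that at most one eighth of the pairs in $K$ share a position that is not heavy, so $|I|\ge3g/4$. Appendix B gives the details. ∎

The algorithm starts from $(\mathsf f(x_1,\dots,x_n),\mathsf{true},\{1,\dots,M\})$ and treats a state $(s,\chi,L)$ as follows. If $L=\emptyset$, it outputs $s\,[\chi]$. If $L=\{i\}$, it outputs the difference of $s\,[\chi]$ and $t_i\,[\phi_i]$ given by Lemma 3.1. Otherwise, it performs a round and treats all successors recursively.

**Theorem 4.7.** *Let $Q$ be a pairwise non-overlapping input set of size at most $N$ over a theory with weak interpolation. The algorithm returns a complement of $Q$ with $2^{O(\sqrt N)}$ linear value-free members. If the chosen weak interpolants are exact, the complement can be made pairwise non-overlapping. Given these at most $\binom N2$ weak interpolants, the running time is $2^{O(\sqrt N)}$ times a polynomial in their total length and the length of $Q$.*

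*Proof (Sketch).* When $m$ indices remain, we credit the loss of one index with $\gamma(m)=C\min\{\tau^{-1/4},\tau^{-3/4}\}$, where $C$ depends only on $k$. By Lemma 4.6, this credit pays for the branching of a round. The number of outputs is thus at most $kN\exp(\sum_m\gamma(m))$, and the sum is at most $4C\sqrt N$. Appendix C gives the calculation. ∎

The algorithm makes no satisfiability test. If satisfiability is decidable, outputs without instances can be removed by one test each.

## 5 Lower Bounds for Complements

In this section, we show that Proposition 3.2 and Theorem 4.7 are optimal, and that the theorem fails in every theory without weak interpolation.

### 5.1 Patterns over Binary Trees

**Definition 5.1 (tree signature, skeleton).** Let $\iota_1,\dots,\iota_q$ be the theory sorts. The *tree signature* has one term sort $\mathit{tree}$, the defined symbol $\mathsf f:\mathit{tree}\to\mathit{tree}$, and the constructors
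$$\mathsf{nil}:\mathit{tree},\qquad\mathsf a,\mathsf b:\iota_1\times\dots\times\iota_q\times\mathit{tree}\times\mathit{tree}\to\mathit{tree}.$$
We address subtrees by words over $\{0,1\}$. A *skeleton* is a map $\lambda$ from a finite prefix-closed set of such words, its *nodes*, to $\{\mathsf a,\mathsf b\}$. We write $t_\lambda$ for the linear value-free pattern that has the constructor $\lambda(v)$ at each node $v$ and variables in all remaining argument places.

A ground pattern is determined by its skeleton and the values at its nodes. It is an instance of $t_\mu\,[\chi]$ exactly when its skeleton extends $\mu$ and its values at the nodes of $\mu$ satisfy $\chi$. The next lemma lets us ignore members of a complement that have any other form.

**Lemma 5.2.** *Let $P$ be a finite set of constrained patterns over the tree signature. There is a set $P'$ of constrained patterns of the form $t_\mu\,[\chi]$ with $|P'|\le|P|$ and $\mathcal G(P')\subseteq\mathcal G(P)$ that has the following property. Every skeleton $\lambda$ has an extension $\hat\lambda$, whose new nodes are labeled $\mathsf a$, such that each term in $\mathcal G(P)$ with skeleton $\hat\lambda$ is in $\mathcal G(P')$. If all members of $P$ are linear and value-free, we can take $P'\subseteq P$.*

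*Proof.* Discard the members of $P$ that contain $\mathsf{nil}$ or repeat a variable of sort $\mathit{tree}$. In the others, replace values and repeated variables by fresh variables and add the corresponding equations to the guard. This gives $P'$.

Let $h$ bound the length of all nodes of $\lambda$ and of all addresses of subterms of sort $\mathit{tree}$ in $P$. Let $v_1,\dots,v_{2^h}$ be the words of length $h$. The nodes of $\hat\lambda$ are all prefixes of the words $v_j0^{j(h+1)}$.

For $|v|\le h$, the longest downward path from $v$ has length $h-|v|+j(h+1)$, where $j$ is the largest index such that $v$ is a prefix of $v_j$. This number determines $j$ and $|v|$, and hence $v$. So the subtrees at addresses of length at most $h$ are pairwise different, and none is $\mathsf{nil}$. Therefore, no discarded member matches a term with skeleton $\hat\lambda$. ∎

### 5.2 Lower Bound for Every Theory

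The first family needs no guards. It encodes tournaments, a known source of lower bounds [2,16]. We lay out the games so that each pattern has size linear in the number of players.

**Proposition 5.3.** *Let $m=2^\ell\ge4$. Over the tree signature, there is a pairwise non-overlapping input set $Q$ with all guards $\mathsf{true}$, $\|Q\|\le8m^2$, and $\mathrm{co}(Q)\ge2^{m-1}$.*

*Proof.* The *players* are the words in $\{0,1\}^\ell$, ordered lexicographically. The *game* of players $i<j$ is the word $i_1j_1\cdots i_\ell j_\ell$. Label $\mathsf a$ there means that $i$ wins, and label $\mathsf b$ means that $j$ wins. Let the nodes of $\lambda_i$ be all prefixes of games of $i$. Label the games so that $i$ wins, and label all other nodes $\mathsf a$. Let $Q$ consist of the patterns $t_{\lambda_i}\,[\mathsf{true}]$.

Any two members clash at their common game. In a node of $\lambda_i$, either the odd or the even letters are prescribed by $i$. Hence $|t_{\lambda_i}|\le1+2\sum_{n=0}^{2\ell}2^{\lceil n/2\rceil}\le8m$.

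A *tournament* is a skeleton on all words of length at most $2\ell$ that has label $\mathsf a$ outside the games. In at least a fraction $1-m2^{1-m}\ge1/2$ of the tournaments, every player loses a game. Let $\lambda$ be such a tournament, and let $P$ be a complement of $Q$. By Lemma 5.2, a ground pattern with skeleton $\hat\lambda$ is an instance of some $t_\mu\,[\chi]\in P'$.

Since $\chi$ is satisfiable and this member does not overlap $Q$, the term $t_\mu$ clashes with every $t_{\lambda_i}$. Such a clash can occur only at a game that $i$ loses in $\lambda$. Thus $\mu$ labels at least $m$ different games, and so it is consistent with at most a fraction $2^{-m}$ of all tournaments. It follows that $|P'|\,2^{-m}\ge1/2$. ∎

### 5.3 Lower Bound for Theories without Weak Interpolation

Let $\phi_0(\vec y,\vec z)$ and $\phi_1(\vec y,\vec z\,')$ be constraints whose conjunction is unsatisfiable, where $\vec y$ lists the shared variables. Let $U$ be the set of value tuples for $\vec y$, and let $A_0,A_1\subseteq U$ be the projections of $\phi_0,\phi_1$. We first show that a failure of weak interpolation for two sets amplifies to $2^\ell$ sets.

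**Lemma 5.4 (amplification).** *Suppose that $\phi_0,\phi_1$ have no weak interpolant, and let $\ell\ge1$. Every finite cover of $U^\ell$ by $\exists$-definable sets has a member that meets $A_{i_1}\times\dots\times A_{i_\ell}$ for all $i\in\{0,1\}^\ell$.*

*Proof.* We use induction on $\ell$. For $\ell=1$, suppose that every member misses $A_0$ or $A_1$. Then the union of the members missing $A_1$ and the union of those missing $A_0$ form a weak interpolant, a contradiction.

Now let $E_1,\dots,E_n$ cover $U^\ell\times U$, and put
$$E'_j=\{\,e\in U^\ell\mid\exists u_0\in A_0.\ \exists u_1\in A_1.\ (e,u_0)\in E_j\wedge(e,u_1)\in E_j\,\}.$$
These sets are $\exists$-definable. For a fixed $e$, the sets $\{u\mid(e,u)\in E_j\}$ cover $U$. They are $\exists$-definable because the components of $e$ are named by values. By the case $\ell=1$, one of them meets both $A_0$ and $A_1$, so $e$ lies in some $E'_j$.

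Thus $E'_1,\dots,E'_n$ cover $U^\ell$. By the induction hypothesis, some $E'_j$ meets all products of length $\ell$. Then $E_j$ meets all products of length $\ell+1$. ∎

Next, we give each product its own pattern, and we place the unshared variables of that pattern at the end of its own branch.

**Definition 5.5 (the set $Q_\ell$).** Let $d\ge1$ bound the number of variables in each of $\phi_0,\phi_1$. For $\ell\ge1$ and $i\in\{0,1\}^\ell$, let $\lambda_i$ assign $\mathsf a$ to all prefixes of $0^{d\ell}$ and of $1\,i\,0^{\ell+d\ell}$. We use these nodes as follows.

- The *common nodes* $0^n$ with $1\le n\le d\ell$ hold disjoint copies $\vec y_1,\dots,\vec y_\ell$ of $\vec y$. These copies are the same for all $i$.
- The nodes $1\,i\,0^n$ with $1\le n\le\ell$ are the *gates* of $i$.
- The *private nodes* $1\,i\,0^n$ with $\ell<n\le\ell+d\ell$ hold disjoint tuples $\vec z_{i,1},\dots,\vec z_{i,\ell}$, where $\vec z_{i,j}$ is a copy of the unshared variables of $\phi_{i_j}$.

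We define
$$\psi_i=\bigwedge_{j=1}^{\ell}\phi_{i_j}(\vec y_j,\vec z_{i,j}),\qquad Q_\ell=\{\,t_{\lambda_i}\,[\psi_i]\mid i\in\{0,1\}^\ell\,\}.$$

The set $Q_\ell$ is pairwise non-overlapping, because two different words $i$ put some $\vec y_j$ in both $A_0$ and $A_1$. Its size is $(2(d+1)\ell+3)2^\ell$, and its guards have $O(\|Q_\ell\|)$ symbols in total. For large $N$, the largest $\ell$ with $\|Q_\ell\|\le N$ satisfies $\ell=\Theta(\log N)$ and $2^\ell=\Theta(N/\log N)$. For this $\ell$,
$$\ell^{\,2^\ell}=2^{\Theta(N\log\log N/\log N)}.\tag{$*$}$$

**Theorem 5.6.** *If $\phi_0,\phi_1$ have no weak interpolant, then $\mathrm{co}(Q_\ell)\ge\ell^{\,2^\ell}$. In every theory, the same bound holds for the overlapping set obtained from $Q_\ell$ by replacing all guards with $\mathsf{true}$.*

*Proof.* Let $P$ be a complement, and take $P'$ from Lemma 5.2. A *choice* $\kappa$ selects one gate of each $i$, so there are $\ell^{\,2^\ell}$ choices. Let $\lambda^\kappa$ be the union of all $\lambda_i$, with the selected gates relabeled $\mathsf b$. No ground pattern with skeleton $\hat\lambda^\kappa$ is an instance of any $t_{\lambda_i}$. Hence all of them lie in $\mathcal G(P')$.

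It suffices to find, for each $\kappa$, a member $t_\mu\,[\chi]\in P'$ such that $\mu\subseteq\hat\lambda^\kappa$ and $\mu$ contains every selected gate. The nodes labeled $\mathsf b$ in $\mu$ then determine $\kappa$, so different choices give different members.

If all guards are $\mathsf{true}$, take any member that matches a ground pattern with skeleton $\hat\lambda^\kappa$. It must clash with every $t_{\lambda_i}$, so it contains every selected gate.

For $Q_\ell$ itself, fix arbitrary values in $\hat\lambda^\kappa$ for all variables other than $\vec y_1,\dots,\vec y_\ell$. Each $e\in U^\ell$ then gives a ground pattern $u_e$. For each $t_\mu\,[\chi]\in P'$ with $\mu\subseteq\hat\lambda^\kappa$, the set $\{e\mid u_e\in\mathcal G(t_\mu\,[\chi])\}$ is $\exists$-definable, and these sets cover $U^\ell$. By Lemma 5.4, the set of some member $t_\mu\,[\chi]$ meets all $2^\ell$ products.

Suppose that $\mu$ omits the selected gate of some $i$. Since its domain is prefix-closed, $\mu$ also omits all private nodes of $i$. Take $e\in A_{i_1}\times\dots\times A_{i_\ell}$ with $u_e\in\mathcal G(t_\mu\,[\chi])$. In $u_e$, relabel that gate $\mathsf a$, and change the values at the private nodes of $i$ so that $\psi_i$ holds. This is possible by the choice of $e$.

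The result is an instance of $t_{\lambda_i}\,[\psi_i]$. It is also still an instance of $t_\mu\,[\chi]$, because nothing has changed at the nodes of $\mu$. This contradicts the assumption that $P$ is a complement. ∎

### 5.4 Lower Bound for the Difference Operator

The same family shows that the new constraints introduced in Section 4 are necessary, even when interpolation is trivial.

**Definition 5.7 (reuse of guards).** A constrained pattern $s\,[\chi]$ *reuses the guards of* $Q$ if $s$ is linear and value-free and, under our naming convention, $\chi$ is equivalent to a Boolean combination of guards of $Q$ all of whose variables occur in $s$.

The pattern $\mathsf f(x_1,\dots,x_n)\,[\mathsf{true}]$ and the members of $Q$ have this property, and $\ominus$ preserves it. Therefore, every pattern returned by the algorithm of [14] reuses the guards of its input.

**Theorem 5.8.** *In any theory, build $Q_\ell$ from $\phi_0=\neg y\wedge z$ and $\phi_1=y\wedge z'$, where $y,z,z'$ are Boolean variables. Then $\mathrm{co}(Q_\ell)\le6\|Q_\ell\|$. However, every complement whose members reuse the guards of $Q_\ell$ has at least $\ell^{\,2^\ell}$ members.*

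*Proof.* Let $\nu$ assign $\mathsf a$ to the prefixes of $0^{d\ell}$. By Lemma 3.1 with $k=3$, the non-instances of $t_\nu$ are represented by at most $3|t_\nu|\le3\|Q_\ell\|$ patterns. Split $t_\nu$ according to the $2^\ell$ values of $(y_1,\dots,y_\ell)$. Each case overlaps only one member of $Q_\ell$. Subtracting these members gives at most $3\|Q_\ell\|$ further patterns.

For the lower bound, we use the notation of the proof of Theorem 5.6, now with $P'\subseteq P$. Given $\kappa$, take a ground pattern $u$ with skeleton $\hat\lambda^\kappa$ in which all $z_{i,j}$ are false. It is an instance of some $t_\mu\,[\chi]\in P'$.

Suppose that $\mu$ omits the selected gate of $i$. Then $\chi$ is equivalent to a Boolean combination of guards $\psi_{i'}$ with $i'\ne i$. In $u$, relabel the gate $\mathsf a$, set $(y_1,\dots,y_\ell)$ according to $i$, and set $z_{i,1},\dots,z_{i,\ell}$ to true. Every $\psi_{i'}$ with $i'\ne i$ is false both before and after the change, so $\chi$ stays true. The result is an instance of both $t_\mu\,[\chi]$ and $t_{\lambda_i}\,[\psi_i]$, a contradiction. Hence $\mu$ contains every selected gate and determines $\kappa$. ∎

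By $(*)$, every result of the algorithm of [14] on these inputs has $2^{\Omega(N\log\log N/\log N)}$ patterns, although $O(N)$ patterns suffice.

### 5.5 Dichotomy for Built-in Theories

**Theorem 5.9 (dichotomy).** *Fix a theory and its tree signature. Let $W(N)$ be the maximum of $\mathrm{co}(Q)$ over input sets of size at most $N$, and let $W_{\mathrm{no}}(N)$ be the maximum over the pairwise non-overlapping ones. Then $W(N)=2^{\Theta(N\log\log N/\log N)}$, and*
$$
W_{\mathrm{no}}(N)=
\begin{cases}
2^{\Theta(\sqrt N)}&\text{if the theory has weak interpolation,}\\[2pt]
2^{\Theta(N\log\log N/\log N)}&\text{otherwise.}
\end{cases}
$$
*The upper bounds hold for every term signature.*

*Proof.* The upper bounds are Proposition 3.2 and Theorem 4.7. Proposition 5.3, applied with the largest power of two $m$ such that $8m^2\le N$, gives $W_{\mathrm{no}}(N)=2^{\Omega(\sqrt N)}$. The other two lower bounds follow from Theorem 5.6 and $(*)$. ∎

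Since the guards in the lower bounds have $O(N)$ symbols, the theorem also holds if the size of an input includes its guards.

## 6 Related Work

Complement algorithms for unconstrained patterns go back to [10,11]. For LCTRSs, Kop [7] gave a procedure for proving quasi-reducibility, and the closest work to ours is [14], which proves finiteness of complements but gives no size bounds. We know of no earlier result that relates their size to the built-in theory.

In the unconstrained setting, Krauss [9] showed that transforming overlapping equations into a minimal set of independent ones is $\Sigma_2^p$-complete. Thiemann and Yamada [17] gave a verified decision procedure for pattern completeness. These works concern optimization and decision problems, whereas we count the patterns in an optimal output.

Sekar, Ramesh, and Ramakrishnan [16] studied adaptive matching automata. They bound the size of such automata in terms of the product of the pattern sizes, and they show that exponential growth occurs even for non-overlapping patterns. The idea of giving each pair of patterns its own position, used in Proposition 5.3, is taken from that line of work. The corresponding Boolean function is known as the sink function [2]. Proposition 5.3 adapts this idea to a fixed signature and to arbitrary constrained complements.

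Non-overlapping patterns over Boolean arguments correspond to hitting formulas. Filmus et al. [5] showed that unsatisfiable hitting formulas have decision trees of quasi-polynomial size. This is the case in which the complement is empty. Branching on a frequently used variable so that one branch removes many terms is a standard technique [3,5], and our expansion step follows it. With guards, two patterns need not conflict at any single position. This is why we combine expansion with group selection and the splitting step adapted from [18].

The condition in Definition 4.1 is known in model theory as a syntactic form of the amalgamation property [1]. For quantifier-free interpolation and amalgamation in SMT, see [4]. Our proofs use neither connection. The replacement argument for strings in Proposition 4.3 follows the method of Karhumäki, Mignosi, and Plandowski [6] for proving inexpressibility by word equations.

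## 7 Conclusion

In this paper, we showed that built-in theories fall into exactly two classes with respect to complements of non-overlapping input sets over binary trees. With weak interpolation, the worst-case size is $2^{\Theta(\sqrt N)}$. Without it, the exponent has the same order as for overlapping inputs. We also showed that no algorithm that only reuses the given guards attains the smaller bound.

Our lower bounds concern the construction of complements. They do not apply to procedures that decide quasi-reducibility without constructing one, and we have not determined the exact worst-case running time of the algorithm of [14]. Two further questions remain. One is to find the growth rates for signatures with less branching, such as nested lists. The other is whether weak interpolation without exactness suffices for *non-overlapping* complements of size $2^{O(\sqrt N)}$.

## A Proof of Proposition 4.3

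**Integers.** There are disjoint recursively enumerable sets $A_0,A_1\subseteq\mathbb N$ such that no decidable set contains $A_0$ and misses $A_1$ [15]. Every recursively enumerable subset of $\mathbb N$ is a projection of the set of natural-number solutions of a polynomial equation with integer coefficients [13]. Hence $A_0,A_1$ are the projections of constraints $\phi_0,\phi_1$ that share only one variable $y$.

A weak interpolant would define recursively enumerable sets $E_0,E_1$ that cover $\mathbb Z$ and satisfy $E_0\cap A_1=E_1\cap A_0=\emptyset$. Enumerate both sets in alternation. The integers that appear in $E_0$ first form a decidable set that contains $A_0$ and misses $A_1$, a contradiction.

**Strings.** Let $\mathtt 0,\mathtt 1$ be two letters. Let $\phi_0$ be $y=z\,\mathtt 0\,z$, and let $\phi_1$ be $y=z'\,\mathtt 1\,z'$. They prescribe different middle letters, so their conjunction is unsatisfiable. Suppose that $(\eta_0,\eta_1)$ is a weak interpolant.

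Each $\eta_c$ is equivalent to a finite disjunction of existentially quantified systems of word equations. Indeed, Boolean variables can be removed by case distinction. Moreover, two words differ exactly when one is a proper prefix of the other or they continue a common prefix with different letters. Over a finite alphabet, this is a finite disjunction of such systems.

Let $n\ge1$ bound the number of occurrences of letters and variables in each system, and put
$$w=\mathtt 0\,\mathtt 1\,\mathtt 0\,\mathtt 1^2\,\mathtt 0\cdots\mathtt 0\,\mathtt 1^{3n+1}\,\mathtt 0 .$$
For some $c\in\{0,1\}$, a system $S$ of $\eta_c$ has a solution $\sigma$ with $\sigma(y)=w$. We extend $\sigma$ to a morphism that fixes letters.

A *run* of a word is a maximal non-empty block of $\mathtt 1$s. Call a number *critical* if it is the length of

- a run at the beginning or end of $\sigma(x)$, for a letter or variable $x$ occurring in $S$, or
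- a run of $\sigma(x_1\cdots x_j)$ that crosses a boundary between the factors $\sigma(x_i)$, for a side $x_1\cdots x_j$ of an equation in $S$.

There are at most $2n+n$ critical numbers, so some $r\in\{1,\dots,3n+1\}$ is not critical. Write $w=u\,\mathtt 1^r\,u'$, displaying the unique run of length $r$. Let $\bar c$ be the letter $\mathtt 1$ if $c=0$, and $\mathtt 0$ otherwise. Let $\rho$ be the map on words that simultaneously replaces every run of length $r$ by $u'\,\bar c\,u$.

Consider a side $x_1\cdots x_j$ of an equation in $S$. Since $r$ is not critical, the runs of length $r$ in $\sigma(x_1\cdots x_j)$ are exactly the runs of length $r$ in the individual factors. Thus
$$\rho(\sigma(x_1\cdots x_j))=\rho(\sigma(x_1))\cdots\rho(\sigma(x_j)).$$
The map $\rho$ also fixes every letter occurring in $S$, because the number $1$ is critical if $\mathtt 1$ occurs. Hence $x\mapsto\rho(\sigma(x))$ is a solution of $S$. It maps $y$ to $(uu')\,\bar c\,(uu')$. So $\eta_c\wedge\phi_{1-c}$ is satisfiable, a contradiction. ∎

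## B Proof of Lemma 4.6

**Selection.** Every pattern contains $\mathsf f$, so $m\le N$. Hence $\tau\le m$ and $g\le m$. The average of $w$ over the pairs in $L$ is
$$\sum_{p:\,r_p>0}\frac1{r_p}\cdot\frac{r_p(r_p-1)}{m(m-1)}\ \le\ \sum_p\frac{r_p}{m^2}\ \le\ \frac N{m^2}=\frac1\tau .$$

Suppose that $n\ge3$ indices have total pair weight $B$. The deleted index contributes at least $2B/n$, so at most $B(n-2)/n$ remains. The number of pairs also shrinks by the factor $(n-2)/n$. Thus the average does not increase, and the final set $K$ satisfies
$$\sum_{\{i,j\}\subseteq K}w(i,j)\le\frac1\tau\binom g2.\tag{1}$$
Each $p\in X$ contributes at least $1/r_p$ to the left-hand side. This proves the third claim.

**Expansion.** The sets $F_i$ are prefix-closed, and prefixes of heavy positions are heavy. So $X$ is prefix-closed. The chosen position $p$ is not the root, and by minimality $s$ has a function symbol at its parent. Some $i\in L$ has $p\in F_i$, and $t_i$ is compatible with $s$, so $t_i$ has the same symbol at the parent. Therefore $s|_p$ is a variable of the sort of $t_i|_p$. This is a term sort because $t_i$ is value-free.

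The triples formed for the constructors of this sort are states, since exactly the newly clashing indices are removed. They partition the instances of the current state. A constructor $c\ne c^*$ occurs at $p$ in at most $r_p/2$ of the patterns, so its state loses at least $r_p/2$ indices. The set $L$, and hence each $r_p$, stays unchanged as long as the loop continues. Each position of $X$ is expanded at most once.

**Splitting.** If this step is reached, $s$ has function symbols at all positions of $X$. Let $j\in R_i$. Both $t_i$ and $t_j$ agree with $s$ on $F_i\cap F_j$, so they are compatible and $\eta_{ij},\eta_{ji}$ are defined. A variable shared by $\phi_i$ and $\phi_j$ has a theory sort, and its parent position lies in $F_i\cap F_j$. It therefore occurs in $s$. Thus all free variables of $\theta_0$ and of the $\theta_i$ occur in $s$.

The constraint $\theta_i$ excludes $\phi_j$ for every $j\in R_i$, and $\theta_0$ excludes $\phi_i$ for every $i\in I$. So the successors are states. If an assignment satisfies no $\theta_i$ with $i\in I$, then each $i\in I$ has some $j\in R_i$ for which $\eta_{ij}$ is false. For that $j$, $\eta_{ji}$ is true. Hence the assignment satisfies $\theta_0$. This completes the first claim.

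It remains to count the lost indices. If $i,j\in K$ are distinct and $j\notin R_i$, then $F_i\cap F_j$ contains a position that is not heavy, so $w(i,j)>8/\tau$. By (1), there are at most $g(g-1)/16$ such unordered pairs. Every index in $K\setminus I$ belongs to more than $(g-1)/2$ of them. It follows that $|K\setminus I|\le g/4$, and so $|I|\ge3g/4$. Finally, $|R_i|\ge(g-1)/2\ge g/4$ for $i\in I$. There are thus at most $g+1$ successors in this step, and each loses at least $g/4$ indices. ∎

## C Proof of Theorem 4.7

**Correctness.** By Lemma 4.6, every successor has fewer indices than its parent, so the recursion terminates. Induction on $|L|$, using Lemmas 3.1 and 4.6, shows that the patterns output from a state $(s,\chi,L)$ represent $\mathcal G(s\,[\chi])\setminus\mathcal G(Q)$. For the initial state, they form a complement.

**Size.** Put $C=16(12+\ln(6k))$. For real $x>0$ and integers $m\ge0$, define
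$$\gamma(x)=C\min\Big\{\Big(\frac N{x^2}\Big)^{1/4},\Big(\frac N{x^2}\Big)^{3/4}\Big\},\qquad\Phi(m)=\sum_{j=1}^m\gamma(j).$$
Since $\gamma$ is decreasing,
$$\Phi(m)\le C\int_0^{\sqrt N}N^{1/4}x^{-1/2}\,dx+C\int_{\sqrt N}^\infty N^{3/4}x^{-3/2}\,dx=4C\sqrt N .$$
It therefore suffices to show that a state with $m$ indices yields at most $kNe^{\Phi(m)}$ patterns. We use induction on $m$. The case $m=0$ is immediate, and $m=1$ follows from Lemma 3.1.

Let $m\ge2$, and write $\gamma$ for $\gamma(m)$. By the induction hypothesis and monotonicity, a successor that loses at least $\delta>0$ indices yields at most $kNe^{\Phi(m)-\delta\gamma}$ patterns. By Lemma 4.6, it is enough to prove
$$(k-1)\sum_{p\in X}e^{-\gamma r_p/2}+\max\big\{e^{-\gamma},\,(g+1)e^{-\gamma g/4}\big\}\le1.\tag{2}$$

Put $h=\max\{1,\tau\}$ and $v=\max\{\tau,1/\tau\}$. The definitions give
$$1\le h\le v,\qquad h\le g\le2h,\qquad h^3/\tau\le v^2,\qquad\gamma h=Cv^{1/4}.$$
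Using $e^{v^{1/4}}\ge v^{1/4}\ge1$, we obtain
$$e^{-\gamma h/16}=e^{-(12+\ln(6k))v^{1/4}}\le\frac1{6kv^3}.\tag{3}$$

Every $p\in X$ satisfies $r_p\ge h/8$, and $h/8\ge2/\gamma$ because $\gamma h\ge16$. The function $r\mapsto re^{-\gamma r/2}$ decreases for $r\ge2/\gamma$. Hence the third claim of Lemma 4.6 and (3) give
$$\sum_{p\in X}e^{-\gamma r_p/2}\le\Big(\sum_{p\in X}\frac1{r_p}\Big)\frac h8\,e^{-\gamma h/16}\le\frac{g^2h}{16\tau}\,e^{-\gamma h/16}\le v^2e^{-\gamma h/16}\le\frac1{6kv}.$$
So the first summand of (2) is at most $1/(6v)$.

For the second summand, $\gamma\ge1/h\ge1/v$ gives $e^{-\gamma}\le e^{-1/v}\le1-1/(2v)$. Also, by (3),
$$(g+1)e^{-\gamma g/4}\le3v\,e^{-\gamma h/16}\le\frac12\le1-\frac1{2v}.$$
This proves (2). The algorithm thus outputs at most $kNe^{4C\sqrt N}=2^{O(\sqrt N)}$ patterns.

**Non-overlappingness.** Suppose that the weak interpolants are exact. Then $\neg\eta_{ij}$ is equivalent to $\eta_{ji}$, so $\neg\theta_i$ is equivalent to the existential constraint $\bigvee_{j\in R_i}\eta_{ji}$. In particular, $\theta_0$ is equivalent to $\bigwedge_{i\in I}\neg\theta_i$.

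In the splitting step, replace each $\theta_i$ with $i\in I$ by $\theta_i\wedge\bigwedge_{i'\in I,\,i'<i}\neg\theta_{i'}$. The successors of this step now partition the instances, and their number and index sets are unchanged. Expansion and Lemma 3.1 also produce disjoint cases. Hence the output is pairwise non-overlapping.

**Running time.** The recursion has depth at most $N$, and each leaf outputs at least one pattern. So there are $2^{O(\sqrt N)}$ rounds. A round computes with rational weights of polynomial length and adds $O(N^2)$ occurrences of the given interpolants to a guard. All function symbols in the generated patterns occupy positions in $\bigcup_iF_i$. Every state therefore has polynomial length, and every round takes polynomial time. ∎
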